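\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Proof of the Binomial Privacy Budget for Federated Learning in Mobile Edge Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantized gradients with Binomial noise allow Federated Learning (FL) to save bandwidth and provide differential privacy (DP) at the same time. Nguyen \emph{et al.} gave a five-term estimate of the privacy budget of this mechanism. Their proof expands the privacy loss and controls the remainder through the Efron--Stein inequality, inverse Binomial moments, and a conditional Bernstein inequality. This article replaces those steps by one convexity inequality between three translates of the noise distribution. The original theorem cannot be proved as printed, because it is false for large budgets, as we show by a counterexample. We prove the estimate, with all constants unchanged, in an explicit range that contains $\epsilon\le1$ for every $\delta\le1/2$ and the privacy settings of the original experiments. Under the original hypothesis alone, we prove it with one added quadratic term, whose order is necessary. We also give conditions under which the estimate improves on the earlier cpSGD bound, and show that it does not always do so.
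\end{abstract}

\begin{IEEEkeywords}
Binomial mechanism, differential privacy, federated learning, quantization, discrete convexity.
\end{IEEEkeywords}

\section{Introduction}
In Federated Learning (FL), mobile devices train a common model by sending gradients to an edge server. Two difficulties arise. First, gradients are expensive to transmit over a wireless link. Second, they reveal information about the data on the device. Rounding each gradient to a grid and adding Binomial noise addresses both, since the messages remain short and the noise of many devices adds up to another Binomial variable. To choose the parameters of such a system, one needs an explicit bound on its differential privacy (DP) budget.

Several works have studied this budget. In \cite{dkmmn}, the authors treated scalar queries and success probability $p=1/2$. The authors of cpSGD \cite{cpsgd} gave a formula for every dimension and every $p$, with the same leading term as for the Gaussian mechanism. Nguyen \emph{et al.} refined this formula in \cite[Theorem 1]{nguyen} and based their resource allocation problem on it. Their proof bounds a nonlinear remainder of the privacy loss by means of a Taylor estimate, the Efron--Stein inequality, five inverse-moment bounds, and a conditional Bernstein inequality. It then refers to \cite{cpsgd} for the rest of the argument. In other directions, the study in \cite{koskela} computes the budget numerically, and \cite{jin} determines the trade-off function of the scalar mechanism. More recently, \cite[Lemma 1]{zhang} gave a multidimensional bound for $p=1/2$, whose budget is at least twice the leading term considered here.

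For noise supported on all integers, a more direct method is available. The R\'enyi divergence of Gaussian noise is computed by completing a square \cite{mironov}, and the same works for the discrete Gaussian \cite{cks}. In \cite{skellam}, the authors adapted this to Skellam noise by comparing three translates of the mass function, using bounds on Bessel functions. We borrow that comparison. Our use of the arithmetic--geometric mean (AM--GM) inequality is a pointwise form of the conversion from R\'enyi to approximate DP in \cite[Proposition 12]{cks}, and the treatment of rounding by a coupling comes from \cite{cpsgd}.

These R\'enyi bounds do not carry over to Binomial noise, whose translates have different supports and hence infinite divergence. We observe that the comparison is only needed on a box around the mean, where it follows from an exact formula for a second difference. This article makes three contributions:
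\begin{itemize}
\item Prove the estimate of \cite{nguyen} from one pointwise inequality. No expansion, moment, or concentration bound for the privacy loss is needed. The only probabilistic tool is the ordinary Bernstein inequality, applied to sums of two-valued variables.
\item Obtain a smaller, two-term budget along the way. It shows that the third term in \cite{nguyen}, which is the one that required the Efron--Stein inequality, can be deleted.
\item Show that both assertions of \cite[Theorem 1]{nguyen}, the privacy guarantee and the comparison with \cite{cpsgd}, fail without further conditions, and prove corrected versions of both.
\end{itemize}

Section \ref{s:model} describes the mechanism and states the privacy theorem. Section \ref{s:limits} discusses its range and the comparison with cpSGD, and Section \ref{s:concl} concludes. The proofs are in the appendices.

\section{System Model and Privacy Analysis}\label{s:model}
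\subsection{Quantization and Binomial Noise}
Each of $K$ devices holds a gradient $\mathbf g_k\in\mathbb R^d$ with $\|\mathbf g_k\|_2\le D$. This Euclidean bound is the assumption of \cite{cpsgd}, from which \cite{nguyen} takes its sensitivity formulas. Given $q\ge2$ quantization levels, device $k$ forms $\mathbf y_k=(q-1)(\mathbf g_k+D\mathbf 1)/(2D)$. It rounds this vector to $\lfloor\mathbf y_k+\mathbf U_k\rfloor$, with $\mathbf U_k$ uniform on $[0,1)^d$, and adds $\mathcal B(n,p)$ noise to each coordinate, where $0<p<1$. All random choices are independent. Up to a fixed affine map, the aggregated gradient is
\begin{equation}\label{eq:mech}
\mathcal M=\sum_{k=1}^K\lfloor\mathbf y_k+\mathbf U_k\rfloor+\mathbf Z,\qquad Z_i\sim\mathcal B(N,p)\ \text{i.i.d.},\qquad N=Kn.
\end{equation}

Two inputs are neighbors if they differ in the gradient of one device. The mechanism is $(\epsilon,\delta)$-DP if its outputs $\mathcal M,\mathcal M'$ on any two neighbors satisfy $\Pr[\mathcal M\in\mathcal S]\le e^\epsilon\Pr[\mathcal M'\in\mathcal S]+\delta$ for every set $\mathcal S$. The guarantee concerns the aggregate. The privacy of a single message is the case $K=1$.

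\subsection{Privacy Budget Estimation}
Fix $\delta\in(0,1)$ and put $\rho=\sqrt d\,(q-1)$. The sensitivity parameters of \cite{nguyen} are
\[
\Delta_1=\rho+\sqrt{2\rho\ln\tfrac2\delta}+\tfrac43\ln\tfrac2\delta,\qquad
\Delta_2=q-1+\sqrt{\Delta_1+\sqrt{2\rho\ln\tfrac2\delta}},\qquad
\Delta_\infty=q+1.
\]
We use the abbreviations
\begin{gather*}
c=\sqrt{2\ln\tfrac{1.25}\delta},\qquad L=\ln\tfrac{10}\delta,\qquad\Lambda=\ln\tfrac{20d}\delta,\\
\kappa=p^2+(1-p)^2,\qquad\tau=3p^2-3p+1,\qquad\alpha=-3-9\ln\tfrac23=0.6491\ldots
\end{gather*}
For a number of trials $m$, let $\sigma_m^2=mp(1-p)$ and
\[
S_1=\frac{\tau\big(3m+2+\frac2{p(1-p)}\big)}{m(m+1)(m+2)p^2(1-p)^2},\qquad
S_2=\Big(\sigma_m\sqrt{2\Lambda}+1+\tfrac23\max\{p,1-p\}\Lambda\Big)^2.
\]
The estimate in question is
\begin{equation}\label{eq:eps}
\epsilon(m)=\underbrace{\frac{c\Delta_2}{\sigma_m}}_{T_1}
+\underbrace{\frac{\alpha\kappa(\sigma_m^2+1)\Delta_1}{\sigma_m^4(1-\delta/10)}}_{T_2}
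+\underbrace{\Delta_2\sqrt{\frac{2S_1L}{1-\delta/10}}}_{T_3}
+\underbrace{\frac{2\alpha\kappa S_2L\Delta_\infty}{3\sigma_m^4}}_{T_4}
+\underbrace{\frac{c^2\Delta_\infty}{\sigma_m^2}}_{T_5}.
\end{equation}
Write $\sigma=\sigma_N$. Theorem 1 of \cite{nguyen} asserts $(\epsilon(n),\delta)$-DP whenever
\begin{equation}\label{eq:H}
\sigma^2=Knp(1-p)\ge\max\Big\{23\ln\frac{10d}\delta,\ 2\Delta_\infty\Big\}.
\end{equation}
We prove the following corrected form.

\begin{theorem}[Privacy Budget of the Binomial Mechanism]\label{thm:main}
Assume \eqref{eq:H}, and let $\eta=\min\{\epsilon(N),\,1.6\,c\Delta_2/\sigma\}$.
\begin{itemize}
\item[(i)] If $\eta e^{\eta/2}\le2\ln(1.25/\delta)$, then $\mathcal M$ is $(\epsilon(N),\delta)$-DP.
\item[(ii)] In all cases, $\mathcal M$ is $(\epsilon(N)+10\Delta_2^2/\sigma^2,\ \delta)$-DP.
\end{itemize}
Moreover, $\epsilon(N)\le\epsilon(n)/\sqrt K$, so both conclusions also hold with $\epsilon(n)$ in place of $\epsilon(N)$.
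\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:main}.
\end{proof}

The condition in (i) holds if $\delta\le1/2$ and $\epsilon(n)\le\sqrt K$, because $e^{1/2}<2\ln2.5$. For $\delta=10^{-10}$, it holds if $\epsilon(n)\le4.6\sqrt K$. The experiments in \cite{nguyen} use this $\delta$ with $\epsilon(n)\le10$ and $K\ge10$, so their settings fall under (i).

The idea of the proof is as follows. Let $P$ be the mass function of $\mathbf Z$, and let $\mathbf t$ be the shift caused by one device. Near the mean, $\ln P$ becomes convex after a small quadratic is added. Convexity at the collinear points $\mathbf z-\mathbf t$, $\mathbf z$, $\mathbf z+\lambda\mathbf t$, for a suitable integer $\lambda$, gives
\begin{equation}\label{eq:key}
P(\mathbf z)\le e^\epsilon P(\mathbf z-\mathbf t)+0.4\,\delta\,P(\mathbf z+\lambda\mathbf t).
\end{equation}
Summing over $\mathbf z$ yields the privacy inequality, since the last translate has total mass one.

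\section{Range of Validity and Comparison}\label{s:limits}
\subsection{Large Privacy Budgets}
The term $T_1$ is the classical Gaussian budget, which is known to fail for large $\epsilon$ \cite{bw,zhao}. The other four terms do not repair this failure.

\begin{proposition}[Necessity of the Quadratic Term]\label{prop:false}
Fix any $K\ge1$ and $\delta\in(0,1)$. Let $d=1$, $p=1/2$, $n=8(q+1)$, and $q\to\infty$. Then \eqref{eq:H} eventually holds and $\epsilon(n)=O(\sqrt q)$. However, $(\epsilon,\delta)$-DP requires $\epsilon\ge(1/8-o(1))\Delta_2^2/\sigma^2$, which is of order $q$.
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app:false}.
\end{proof}

Thus some restriction is needed in Theorem \ref{thm:main}(i), and the added term in (ii) has the right order. We do not claim that the threshold in (i) or the constant $10$ is optimal. For $K=1$, the same example shows that \cite[Theorem 1]{cpsgd} also needs a restriction on $\epsilon$.

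\subsection{Comparison with the cpSGD Estimate}
The estimate of \cite{cpsgd}, in the form quoted in \cite{nguyen}, is
\[
\epsilon_{\rm cp}(m)=\frac{c\Delta_2}{\sigma_m}+\frac{c_p\sqrt L\,\Delta_2+b_p\Delta_1}{\sigma_m^2(1-\delta/10)}+\frac{(c^2+4\kappa\Lambda L)\Delta_\infty}{3\sigma_m^2},
\]
where $c_p=\sqrt2(3\tau+2\kappa)$ and $b_p=\frac23\kappa+1-2p$. The second assertion of \cite[Theorem 1]{nguyen} is that $\epsilon(n)<\epsilon_{\rm cp}(n)$.

\begin{proposition}[Comparison of the Two Estimates]\label{prop:comp}
If $p\le1/2$ and $\sigma_m^2\ge23\ln(10d/\delta)$, then $\epsilon(m)<\epsilon_{\rm cp}(m)$. The same holds for all $p$ if $1-2p$ is replaced by $|1-2p|$ in $b_p$. With $b_p$ as printed, neither condition can be omitted, even when $m=n$ and \eqref{eq:H} holds.
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app:comp}.
\end{proof}

\section{Conclusion}\label{s:concl}
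We derived the privacy budget of quantized FL with Binomial noise from the second difference of the logarithm of the Binomial mass function. The argument recovers the estimate of \cite{nguyen}, including the failure probability of the quantizer, in a range that covers its intended use. For all other parameters allowed in \cite{nguyen}, it gives the estimate with a quadratic correction, which cannot be omitted in general.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We use Bernstein's inequality \cite[Chapter 2]{blm} in the following form. If $X$ is a sum of independent variables, each within $M$ of its mean, and $\operatorname{Var}X\le V$, then
\begin{equation}\label{eq:bern}
\Pr\big[X-\mathbb EX>\sqrt{2Vr}+\tfrac23Mr\big]\le e^{-r}\qquad(r>0).
\end{equation}

Evaluate $S_2$ and $T_1,\dots,T_5$ at $m=N$. Put $\beta=\sqrt{S_2}$ and $\mathcal G=\{\mathbf z\in\mathbb Z^d:\max_i|z_i-Np|\le\beta\}$. By \eqref{eq:bern} and a union bound, $\Pr[\mathbf Z\notin\mathcal G]\le2de^{-\Lambda}=\delta/10$. From $\sigma^2\ge23\ln(10d/\delta)\ge23\ln10$ we get
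\begin{equation}\label{eq:num}
\frac1{\sigma^2}\le0.019,\qquad\frac\Lambda{\sigma^2}\le0.057,\qquad\frac c\sigma\le0.3,\qquad
u:=\frac\beta{\sigma^2}\le\sqrt{0.114}+0.019+0.038<0.4.
\end{equation}
Let $\varphi(k)=k(N-k)/N$, so that $\varphi(Np+y)=\sigma^2+(1-2p)y-y^2/N$. For $|y|\le\beta$, this is at least
\begin{equation}\label{eq:v}
v:=\sigma^2(1-x),\qquad\text{where } x:=u\big(|1-2p|+p(1-p)u\big)\le u<0.4.
\end{equation}

We say that a shift $\mathbf t\in\mathbb Z^d$ \emph{has budget} $\epsilon$ if
\[
\Pr[\mathbf Z\in\mathcal S]\le e^\epsilon\Pr[\mathbf Z+\mathbf t\in\mathcal S]+\delta/2\qquad\text{for all }\mathcal S\subseteq\mathbb Z^d.
\]
It then has every larger budget too. The zero shift has budget $0$.

\begin{lemma}[Three-Point Inequality]\label{lem:three}
If $\lambda\ge1$ is an integer and $w:=v-\lambda\|\mathbf t\|_\infty>0$, then $\mathbf t$ has budget
\[
\epsilon_\lambda=\frac{(\lambda+1)\|\mathbf t\|_2^2}{2w}+\frac{c^2/2-\ln(\lambda+1)}\lambda.
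\]
\end{lemma}
\begin{proof}
Let $b$ be the mass function of $\mathcal B(N,p)$. Fix $\mathbf z\in\mathcal G$ and a coordinate $i$, and consider the integers $k$ with $|k-z_i|\le\lambda\|\mathbf t\|_\infty$. They lie in $(0,N)$, because $\min\{z_i,N-z_i\}\ge\varphi(z_i)\ge v$. They satisfy $\varphi(k)\ge w$, because $\varphi$ is $1$-Lipschitz on $[0,N]$. Therefore
\[
\ln\frac{b(k)^2}{b(k-1)b(k+1)}=\ln\Big(1+\frac1k\Big)+\ln\Big(1+\frac1{N-k}\Big)\le\frac1{\varphi(k)}\le\frac1w,
\]
so $\ln b(k)+(k-z_i)^2/(2w)$ is convex on these integers. The point $z_i$ is the average of $z_i-t_i$ and $z_i+\lambda t_i$ with weights in the ratio $\lambda:1$. Applying convexity, summing over $i$, and exponentiating gives
\[
P(\mathbf z)^{\lambda+1}\le e^{\lambda(\lambda+1)\|\mathbf t\|_2^2/(2w)}P(\mathbf z-\mathbf t)^\lambda P(\mathbf z+\lambda\mathbf t)=2(\lambda+1)A^\lambda B,
\]
where $A=e^{\epsilon_\lambda}P(\mathbf z-\mathbf t)$ and $B=0.4\,\delta P(\mathbf z+\lambda\mathbf t)$. The equality uses $e^{-c^2/2}=0.8\,\delta$. By AM--GM for $B$ and $\lambda$ copies of $A/\lambda$,
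\[
(A+B)^{\lambda+1}\ge(\lambda+1)(1+1/\lambda)^\lambda A^\lambda B\ge2(\lambda+1)A^\lambda B.
\]
Hence $P(\mathbf z)\le A+B$, which is \eqref{eq:key}. Sum this over $\mathbf z\in\mathcal S\cap\mathcal G$ and add $\Pr[\mathbf Z\notin\mathcal G]\le\delta/10$.
\end{proof}

\begin{lemma}[Two-Term Budget]\label{lem:two}
Let $0<\|\mathbf t\|_\infty\le\sigma^2/2$ and
\[
E=\frac{c\|\mathbf t\|_2}{\sqrt v}+\frac{c^2\|\mathbf t\|_\infty}{\sigma^2}.
\]
Then $E\le1.6\,c\|\mathbf t\|_2/\sigma$, and $\mathbf t$ has budget $E+10\|\mathbf t\|_2^2/\sigma^2$. If $Ee^{E/2}\le c^2$, then $\mathbf t$ has budget $E$.
\end{lemma}
\begin{proof}
The bound on $E$ follows from $v\ge0.6\sigma^2$, $c/\sigma\le0.3$, and $\|\mathbf t\|_\infty\le\|\mathbf t\|_2$. If $E>c^2$, take $\lambda=1$ in Lemma \ref{lem:three}. Then $w\ge0.1\sigma^2$ and $\epsilon_1\le10\|\mathbf t\|_2^2/\sigma^2+E$.

If $E\le c^2$, write $c^2/E=\lambda+\theta$ with an integer $\lambda\ge1$ and $0\le\theta<1$. Let $\omega=c^2\|\mathbf t\|_\infty/(\sigma^2E)$. Since $E\ge c\|\mathbf t\|_2/\sigma$, we have $\omega\le c/\sigma<1/3$. Thus
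$\lambda\|\mathbf t\|_\infty\le\omega\sigma^2\le\frac53\omega v\le(2-\omega)\omega v$, and so
$w\ge(1-\omega)^2v=c^2\|\mathbf t\|_2^2/E^2$. Consequently,
\[
\epsilon_\lambda\le\frac E2\Big(\frac{\lambda+1}{\lambda+\theta}+\frac{\lambda+\theta}\lambda\Big)-\frac{\ln(\lambda+1)}\lambda
\le E+\frac{E/2-\ln(\lambda+1)}\lambda.
\]
The last fraction is at most $E/(\lambda+1)\le E^2/c^2\le3\|\mathbf t\|_2^2/\sigma^2$. If $Ee^{E/2}\le c^2$, it is negative, because $\lambda+1>c^2/E\ge e^{E/2}$.
\end{proof}

Three steps lead from Lemma \ref{lem:two} to the theorem.

\emph{Step 1: Comparison with \eqref{eq:eps}.} Suppose that $\mathbf t\ne\mathbf 0$ and $\|\mathbf t\|_j\le\Delta_j$ for $j=1,2,\infty$. Put $a=c\|\mathbf t\|_2/\sigma\le T_1$. Since $(1-2p)^2+(2p(1-p))^2=\kappa^2$, the Cauchy--Schwarz inequality in \eqref{eq:v} gives $x\le\kappa u\sqrt{1+u^2/4}\le1.02\,\kappa u$. By convexity, $(1-x)^{-1/2}\le1+0.73x$ on $[0,0.4]$. Hence
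\[
E\le T_1+0.745\,\kappa ua+T_5.
\]
On the other hand, $L\ge c^2/2$ and $\Delta_1\Delta_\infty\ge\|\mathbf t\|_2^2$, so AM--GM gives
\[
T_2+T_4\ge\alpha\kappa\Big(\frac{\Delta_1}{\sigma^2}+\frac{u^2c^2\Delta_\infty}3\Big)\ge\frac{2\alpha}{\sqrt3}\,\kappa ua\ge0.749\,\kappa ua.
\]
Thus $E\le\epsilon(N)-T_3$. With the first bound of Lemma \ref{lem:two}, this gives $E\le\eta$. By that lemma, $\mathbf t$ has the budget stated in (ii), and it has budget $\epsilon(N)$ under the condition in (i). So far, the particular values of $\Delta_1,\Delta_2,\Delta_\infty$ have played no role beyond \eqref{eq:H}.

\emph{Step 2: Quantization.} Run \eqref{eq:mech} on two neighbors with the same $\mathbf U_1,\dots,\mathbf U_K$. If one device changes from $\mathbf y$ to $\mathbf y'$, the rounded sums differ by $\mathbf t=\lfloor\mathbf y'+\mathbf U\rfloor-\lfloor\mathbf y+\mathbf U\rfloor$. Let $h_i=|y_i'-y_i|$, so that $\|\mathbf h\|_2\le q-1$ and $\|\mathbf h\|_1\le\rho$. The variables $|t_i|\in\{\lfloor h_i\rfloor,\lceil h_i\rceil\}$ are independent, with mean $h_i$ and variance at most $h_i$. By \eqref{eq:bern}, $\|\mathbf t\|_1\le\Delta_1$ with probability at least $1-\delta/2$.

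On this event, $\mathbf t$ has at most $\Delta_1$ nonzero coordinates, and $|t_i|\le h_i+1$. Therefore $\|\mathbf t\|_2\le q-1+\sqrt{\Delta_1}\le\Delta_2$ and $\|\mathbf t\|_\infty\le\Delta_\infty$. Apply Step 1 conditionally on the $\mathbf U_k$, average, and add $\delta/2$ for the exceptional event. This proves (i) and (ii).

\emph{Step 3: From $N$ to $n$.} Each of $T_1,T_2,T_4,T_5$ is a nonnegative combination of powers $m^{-\gamma}$ with $\gamma\ge1/2$. Also, $mS_1$ is proportional to $\frac{3m+C}{m+1}\cdot\frac1{m+2}$ with a constant $C\ge3$, and both factors are nonincreasing. Hence $\sqrt m\,\epsilon(m)$ is nonincreasing, and $\epsilon(Kn)\le\epsilon(n)/\sqrt K$. \qed

\section{Proof of Proposition \ref{prop:false}}\label{app:false}
Here $\sigma^2=N/4=2K(q+1)$, so \eqref{eq:H} holds for large $q$. All three sensitivities are $(1+o(1))q$. At $m=n$ we have $S_1=O(q^{-2})$ and $S_2=O(q)$. Thus $T_1=O(\sqrt q)$ and the other four terms are bounded.

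Let all gradients equal $-D$, and then change one of them to $D$. The two outputs are $Z$ and $Z+q-1$. Let $\mathcal S=(-\infty,(N+q-1)/2]$ and $\xi=e^{-(q-1)^2/(2N)}$, which tends to $0$. Hoeffding's inequality \cite[Chapter 2]{blm} states that $\Pr[\pm(Z-N/2)\ge r]\le e^{-2r^2/N}$ for $r>0$. It gives $\Pr[Z\in\mathcal S]\ge1-\xi$ and $\Pr[Z+q-1\in\mathcal S]\le\xi$. Hence $(\epsilon,\delta)$-DP forces
\[
\epsilon\ge\ln\frac{1-\xi-\delta}\xi=\frac{(q-1)^2}{2N}-O(1)=\Big(\frac18-o(1)\Big)\frac{\Delta_2^2}{\sigma^2},
\]
as claimed. \qed

\section{Proof of Proposition \ref{prop:comp}}\label{app:comp}
The first terms of the two estimates agree. We consider the remaining contributions of $\Delta_1$, $\Delta_2$, and $\Delta_\infty$ to $\sigma_m^2(\epsilon_{\rm cp}(m)-\epsilon(m))$. The bounds \eqref{eq:num} hold with $\sigma_m$ in place of $\sigma$.

First, the contribution of $\Delta_1$ is positive, because $\alpha\kappa(1+\sigma_m^{-2})<\frac23\kappa\le b_p$. This is the only use of $p\le1/2$, and it holds for all $p$ with the modified $b_p$.

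Second, $\sigma_m^4S_1\le(3+2\sigma_m^{-2})\tau\le3.04\,\tau\le(3.5\,\tau)^2$, since $\tau\ge1/4$. Moreover, $2\kappa-\tau/2=\frac32-\frac52p(1-p)\ge\frac78$. We also have $\Delta_2\ge\Delta_\infty$, because $\rho\ge1$ makes the outer radicand in $\Delta_2$ exceed $4$. So the contribution of $\Delta_2$ is at least
\[
\sqrt{2L}\,(2\kappa-\tau/2)\Delta_2\ge1.23\sqrt L\,\Delta_\infty.
\]

Third, \eqref{eq:num} and $\Lambda\ge\ln20$ give $S_2/\sigma_m^2\le(\sqrt2+0.08+0.16)^2\Lambda\le2.74\Lambda$. Using $\kappa\ge1/2$, $\Lambda\ge L$, and $c^2=2(L-\ln8)$, we find that the coefficient of $\Delta_\infty$ is at least
\[
\Big(\frac43-\frac23\cdot2.74\,\alpha\Big)\kappa\Lambda L-\frac23c^2\ge0.073L^2-\frac43L+2.77.
\]
By AM--GM, $0.043L^2+2.77\ge0.69L$ and $0.03L^2+0.615\sqrt L+0.615\sqrt L\ge0.67L$. Since $0.69+0.67>4/3$, the total is positive.

For the counterexamples, fix $q$, $\delta$, and $p$, and let $d\to\infty$, with $K$ large enough for \eqref{eq:H}. Then $\Delta_1\ge\sqrt d$ and $\Delta_2=O(d^{1/4})$. Uniformly over $n$ with $\sigma_n^2\ge1$, we have $\sigma_n^4S_1\le5$ and $S_2/\sigma_n^2=O(\ln^2d)$. Therefore
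\[
\sigma_n^2\big(\epsilon(n)-\epsilon_{\rm cp}(n)\big)=\frac{\alpha\kappa(1+\sigma_n^{-2})-b_p}{1-\delta/10}\,\Delta_1+O(d^{1/4}).
\]
For $p=3/4$, we have $b_p=-1/12$, so the numerator exceeds $1/12$ however large $n$ is. For $p=1/2$ and $n=4$, the numerator equals $\alpha-1/3>0$. In both cases $\epsilon(n)>\epsilon_{\rm cp}(n)$ for large $d$. \qed

\end{document}
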